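# A SECOND SLOT CHANGES THE REGRET–ESTIMATION TRADE-OFF IN MULTINOMIAL LOGIT PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller who chooses assortments and prices under multinomial logit (MNL) demand must give up revenue to estimate the demand parameters. For a fixed parameter range, the product of estimation error and root regret is known to be $\widetilde O(\sqrt N)$ for $N$ items, whatever the display capacity $K$. The constant in that bound is exponential in the range. We show that this constant hides a polynomial separation between one display slot and two. Let $\alpha_i$ be the utility of item $i$ at the lowest allowed price, and measure error in relative terms. With one slot, the optimal product is $\widetilde\Theta(\sqrt N)$. With two or more, it is $\widetilde\Theta\big((1+\sum_i\alpha_i^{-2})^{1/2}\big)$. A wide range therefore helps, and when it is wide enough, all $N$ price sensitivities cost about as much to estimate as one. A single efficient algorithm attains these rates without knowing the $\alpha_i$. For very wide ranges we determine the frontier up to universal constants: a regret budget $\rho$ over $T$ rounds buys error $\Theta\big(1/(\sqrt\rho\log(KT/\rho))\big)$.

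## 1 INTRODUCTION

In joint assortment and pricing, a seller shows each customer at most $K$ of $N$ items and sets their prices. Item $i$ has utility $\alpha_i-\beta_ip$ at price $p$, and the customer chooses according to the MNL model. The seller wants high revenue while learning, and also wants accurate estimates of the qualities $\alpha_i$ and sensitivities $\beta_i$ for later decisions.

Anonymous (n.d.), which we call the source paper, measures this conflict by the product of estimation error and root regret. It obtains the order $\sqrt N$ for MNL bandits and extends that rate to pricing. Two features of the extension stand out. The rate does not involve $K$, so testing items one at a time appears as good as any assortment experiment. Also, the upper bound grows exponentially with the range of utilities, while the lower bound comes from the case $\beta=0$, in which prices do not affect choices. We therefore ask:

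> *(i) Can showing items together make estimation cheaper, or does every item need its own price experiment?*
>
> *(ii) How does the frontier depend on how far prices can move utilities?*

The two questions have a common answer. An item shown alone gives useful data only when its utility is near zero, so its slope must be measured over a short interval. Two items can be discounted together while customers remain indifferent between them. The *ratio* of their slopes can thus be measured over an interval of length comparable to $\alpha_i$. Once all ratios are known, only one common scale remains to be estimated. We show that this decomposition gives the optimal trade-off.

### 1.1 Our Contributions

**An effective number of items.** Define

$$
N_\star(\boldsymbol\alpha)=\begin{cases}N,&K=1,\\[2pt] 1+\sum_{i=1}^N\alpha_i^{-2},&K\ge2.\end{cases}
$$

We prove that regret $\rho$ forces relative error $\widetilde\Omega(\sqrt{N_\star/\rho})$. The main step shows that learning the common scale costs regret, even though every round carries information about it.

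**An algorithm that attains the frontier.** One algorithm achieves regret $\widetilde O(n)$ and error $\widetilde O(\sqrt{N_\star/n})$ for budgets $n$ between $\widetilde O(\sqrt{NT})$ and $T$. Up to logarithms, these are the budgets treated in the source paper. The algorithm needs only an upper bound on the parameters, which enters logarithmically. For $K\ge2$ it can also be tuned to have regret $\widetilde O\big(N+\sqrt{T(1+\sum_i1/\alpha_i)}\big)$.

**The exact order for wide ranges.** When every $\alpha_i$ is large, we remove all logarithmic gaps. Further slots and a longer horizon then help by exactly the factor $\log(KT/\rho)$.

Table 1: Bounds on error × √regret, ignoring logarithms. The error here is the source paper's absolute loss, on the box $\alpha_i\in[A,3A]$, $\beta_i\in[3A,5A]$, with prices in $[0,1]$.

| Reference | Capacity | Upper bound | Lower bound |
|---|---|---|---|
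| Anonymous (n.d.) | any $K$ | $C_A\sqrt N$, with $C_A=e^{\Omega(A)}$ | $\sqrt N$, argued at $\beta=0$ |
| Corollary 4.2 | $K=1$ | $A\sqrt N$ | $A\sqrt N$ |
| Corollary 4.2 | $K\ge2$ | $A+\sqrt N$ | $A+\sqrt N$ |

### 1.2 Related Works

**Regret and estimation.** Simchi-Levi & Wang (2025; 2023) formulated this trade-off for multi-armed bandits and for pricing one product. Ma et al. (2026) give a geometric lower bound for linear functionals of bandits with Gaussian noise. The current version of Zuo & Qin (2025) characterizes a first-order oracle frontier for revenue contrasts, at a fixed parameter and over a finite assortment family. Our bounds are nonasymptotic and explicit in the catalog size, the capacity and the utility range. They also include the cost of finding informative prices.

**Joint assortment and pricing.** Miao & Chao (2021) prove a Bayesian regret bound of order $\sqrt{NT}$, and Erginbas et al. (2025) treat a contextual model. Zhang et al. (2026) observe that both bounds are exponential in the parameter radius, and obtain polynomial dependence. These works do not address estimation of the whole catalog. Dai et al. (2026) show that size-two menus reduce regret in a different pricing model.

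**Sources of our techniques.** Setting some attributes at extremes and balancing choice probabilities with another is a principle of choice design (Kanninen, 2002). In low-noise logistic regression, the direction of the coefficient vector is easier to estimate than its norm (Kuchelmeister & van de Geer, 2024). The $\log K$ gain in Section 5 parallels optimal thermometry with a degenerate two-level system (Correa et al., 2015). We also use noisy bisection (Karp & Kleinberg, 2007), uninformative prices (Broder & Rusmevichientong, 2012), epoch sampling (Agrawal et al., 2019), and search over revenue targets (Chen et al., 2021; Dong et al., 2020).

### 1.3 Notations

We write $[N]=\{1,\dots,N\}$, and $x=y\pm z$ for $|x-y|\le z$. Projection onto an interval $I$ is $\Pi_I$. The letters $c,C$ denote positive universal constants that may change between lines. We set $L=\log(16BT)$, with $B$ from Assumption 2.1, and $\Lambda_\rho=\log(16KT/\rho)$. Tildes hide powers of $L$.

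## 2 PRELIMINARIES

**The pricing model.** Let $2\le N\le T$ and $1\le K\le N$. In round $t$, the seller offers $S_t\subseteq[N]$ with $|S_t|\le K$, at prices $\mathbf p_t\in[0,1]^N$. Put $u_i(p)=\alpha_i-\beta_ip$ and $v_i(p)=e^{u_i(p)}$. Given $(S,\mathbf p)$, the probabilities of no purchase and of buying $i\in S$ are

$$
q_0=\Big(1+\sum_{j\in S}v_j(p_j)\Big)^{-1},\qquad q_i=q_0\,v_i(p_i).
$$

As in the source paper, a sale earns $r_i+p_i$, where $\mathbf r\in[0,1]^N$ is known. The expected revenue $R(S,\mathbf p)$ satisfies, for every real $y$,

$$
R(S,\mathbf p)-y=q_0\Big(\sum_{i\in S}v_i(p_i)(r_i+p_i-y)-y\Big).\tag{1}
$$

Let $R^\star\le2$ be its maximum, and let $\theta=(\boldsymbol\alpha,\boldsymbol\beta)$. The two objectives are

$$
\mathrm{Reg}_T(\pi,\theta)=\mathbb E\sum_{t=1}^T\big(R^\star-R(S_t,\mathbf p_t)\big),\qquad
e_T(\widehat\theta,\theta)=\mathbb E\max_i\max\Big\{\Big|\frac{\widehat\alpha_i}{\alpha_i}-1\Big|,\Big|\frac{\widehat\beta_i}{\beta_i}-1\Big|\Big\}.
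$$

Relative error lets us treat items of very different scales together.

**Assumption 2.1** (Prices bracket valuations). *For a known $B$, we have $1\le\alpha_i\le\beta_i\le B$ for all $i$.*

Thus each item beats the no-purchase option at the lowest price, and does not beat it at the highest. Without a condition of this kind, purchases of an item, or no-purchases, can be exponentially rare under every informative offer.

**The Pareto frontier.** For $\mathbf a\in[1,B/32]^N$, let $\Theta(\mathbf a)$ contain the parameters that satisfy Assumption 2.1 and $\alpha_i\ge a_i$ for all $i$. Define

$$
F_{\mathbf a}(\rho)=\inf\big\{\sup e_T(\widehat\theta,\theta):\ \sup\mathrm{Reg}_T(\pi,\theta)\le\rho\big\}.
$$

The infimum is over policy–estimator pairs, and both suprema are over $\theta\in\Theta(\mathbf a)$ and $\mathbf r$.

## 3 FUNDAMENTAL LIMITS OF THE TRADE-OFF

Our lower bound restricts regret at only one instance.

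**Theorem 3.1.** *Let $\mathbf a\in[8,\infty)^N$, $\theta^0=(\mathbf a,2\mathbf a)$ and $\mathbf r=(1,0,\dots,0)$. Let $\mathcal U$ contain the parameters whose coordinates lie between $3/4$ and $5/4$ times those of $\theta^0$. Suppose that $\mathrm{Reg}_T(\pi,\theta^0)\le\rho$, where $N\le\rho\le2T$. Then the following hold for every estimator.*

*(i) For every $K$,*

$$
\sup_{\theta\in\mathcal U}e_T(\widehat\theta,\theta)\ge\frac c{\sqrt\rho}\bigg(\frac1{\Lambda_\rho}+\Big(\sum_{i\ge2}a_i^{-2}\Big)^{1/2}\bigg).
$$

*(ii) For $K=1$, we have $\sup_{\theta\in\mathcal U}e_T(\widehat\theta,\theta)\ge c\sqrt{N/\rho}$.*

*Both bounds hold even if only $\boldsymbol\beta$ is estimated.*

As in the source paper, the hard instance contains unprofitable items that must still be estimated. One sale of such an item carries $O(a_i^2)$ information about $\log\beta_i$, which gives the second term in (i). With one slot, a round carries only $O(1)$ information about the scale of the item shown, which gives (ii).

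For the first term in (i), we stretch all utilities about a level chosen so that the optimal offer is nearly uninformative. Information per unit of regret can still be large, because a rare choice says much about the scale. The horizon limits how rare a useful choice can be, and this produces $\Lambda_\rho$. Section 5 shows that this logarithm cannot be removed. The proof is in Appendix A.

## 4 AN ALGORITHM ON THE PARETO FRONTIER

### 4.1 An Algorithm for Estimation

The basic routine, $\texttt{match}(i,\text{reference},\delta)$, finds a price at which $u_i$ is within $\delta$ of a reference utility $w$. Write $c_t$ for the customer's choice. There are two kinds of reference.

- *A level $w\in\{0,1\}$.* Offer $i$ alone and record $Z=e^{-w}\mathbb 1\{c_t=i\}-\mathbb 1\{c_t=0\}$.
- *Another item $j$ at a fixed price, with unknown utility $w$.* Offer both items and record $Z=\mathbb 1\{c_t=i\}-\mathbb 1\{c_t=j\}$.

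The routine bisects $[0,1]$ for $\lceil\log_2(2B/\delta)\rceil$ steps. Each step prices $i$ at the midpoint for $\lceil600L/\delta^2\rceil$ rounds. It keeps the upper half if the average of $Z$ is positive, and the lower half otherwise. The output is the final left endpoint.

The routine $\texttt{calibrate}(i,\delta)$ computes $z_i=\texttt{match}(i,0,\delta)$ and $\zeta_i=\texttt{match}(i,1,\delta)$. It returns $\widehat\beta_i=1/(z_i-\zeta_i)$ and $\widehat\alpha_i=\widehat\beta_iz_i$. Undefined ratios are set to 1, and $C_1$ below is a large universal constant.

> **Algorithm 1** Estimation with budget $n\ge C_1L^2N$
>
> 1. Run $\texttt{calibrate}(i,1/32)$ for every $i$. Let $\widetilde\alpha_i$ be the resulting quality estimate, projected onto $[1,B]$.
> 2. Set $\varepsilon=\frac1{64}\sqrt{C_1L^2N_\star(\widetilde{\boldsymbol\alpha})/n}$.
> 3. If $K=1$, run $\texttt{calibrate}(i,\varepsilon)$ for every $i$ and go to step 6.
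> 4. Choose a pivot $k\in\arg\max_i\widetilde\alpha_i$ and run $\texttt{calibrate}(k,\varepsilon)$.
> 5. For each $i\ne k$, put $\delta_i=\min\{1,\varepsilon\widetilde\alpha_i/2\}$ and compute
> $$z_i=\texttt{match}(i,0,\delta_i),\qquad x_i=\texttt{match}(k,\ \text{item } i\text{ at price }z_i/2,\ \delta_i).$$
> Set $\widehat\alpha_i=2(z_k-x_i)/(z_k-\zeta_k)$ and $\widehat\beta_i=\widehat\alpha_i/z_i$.
> 6. Output all estimates, projected onto $[1,B]$.

Step 5 cuts the price of item $i$ in half and finds the discount on the pivot that restores indifference. Only the pivot needs utility accuracy $\varepsilon$. Accuracy of order $\varepsilon\alpha_i$ is enough for item $i$, which saves a factor $\alpha_i^2$ in samples.

**Theorem 4.1.** *Under Assumption 2.1, let $C_1L^2N\le n\le T$. Algorithm 1 uses at most $n$ rounds and satisfies*

$$
e_T(\widehat\theta,\theta)\le CL\sqrt{N_\star(\boldsymbol\alpha)/n}.
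$$

### 4.2 Tracing the Pareto Frontier

The remaining rounds need a policy whose regret depends only logarithmically on the range. For a given revenue target, the estimated sensitivities determine nearly optimal prices. We learn the assortment at those prices and search over targets from above. Put

$$
M(\boldsymbol\alpha)=1+\sum_i1/\alpha_i,\qquad\lambda=128L.
$$

> **Algorithm 2** $\texttt{target}(y)$
>
> 1. Set $p_i=\Pi_{[0,1]}(y-r_i+1/\widehat\beta_i)$ and $m_i=\min\{r_i+p_i-y,\ 2/\widehat\alpha_i\}$. Discard the items with $m_i\le0$.
> 2. Work in epochs. In each, offer the $K$ remaining items with the largest indices (all of them if there are fewer) until a no-purchase occurs.
> 3. The initial index is $U_{i,0}=2$. After $h$ completed epochs containing $i$, with average sales $\bar X_{i,h}$ of that item, its index is
> $$U_{i,h}=\big(\sqrt{\widehat\sigma_{i,h}}+\sqrt{\lambda/h}\big)^2,\qquad\widehat\sigma_{i,h}=\min\{2,m_i\bar X_{i,h}\}.$$

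The *shortfall* of a run after $t$ rounds is $ty$ minus its realized revenue.

> **Algorithm 3** Trade-off with budget $n$
>
> 1. Run Algorithm 1 and keep its output as the final estimate.
> 2. Set $\eta=9\varepsilon$, $b=2$, $\tau=1$, and
> $$\Gamma=15\sqrt{\lambda M(\widehat{\boldsymbol\alpha})T}+8\lambda LN+6\eta^2T.$$
> 3. Repeat until the horizon: start a fresh run of $\texttt{target}(b-\Gamma/\tau)$ for $\tau$ rounds, and abort it as soon as its shortfall exceeds $\Gamma$. If it aborts, set $b\leftarrow b-\Gamma/\tau$. Otherwise set $\tau\leftarrow2\tau$.

**Theorem 4.2.** *Under Assumption 2.1, let $C_1L^2N\le n\le T$, and write $N_\star=N_\star(\boldsymbol\alpha)$ and $M=M(\boldsymbol\alpha)$. For every $\mathbf r$, Algorithm 3 satisfies:*

*(i) $e_T(\widehat\theta,\theta)\le CL\sqrt{N_\star/n}$.*

*(ii) $\mathrm{Reg}_T(\pi,\theta)\le2n+CL^3\big(\sqrt{MT}+N+N_\star T/n\big)$.*

*(iii) If $n\ge\sqrt{NT}$, or if $K\ge2$ and $n\ge\sqrt{MT}$, then*

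$$
\mathrm{Reg}_T(\pi,\theta)\le CL^3n\qquad\text{and}\qquad e_T(\widehat\theta,\theta)\sqrt{\mathrm{Reg}_T(\pi,\theta)}\le CL^{5/2}\sqrt{N_\star}.
$$

Together with Theorem 3.1, this determines the frontier.

**Corollary 4.1.** *For $\mathbf a\in[1,B/32]^N$ and $CL^5\sqrt{NT}\le\rho\le T$,*

$$
\frac cL\sqrt{\frac{N_\star(\mathbf a)}\rho}\le F_{\mathbf a}(\rho)\le CL^{5/2}\sqrt{\frac{N_\star(\mathbf a)}\rho}.
$$

*For $K\ge2$, the same bounds hold down to $\rho=CL^5\big(N+\sqrt{M(\mathbf a)T}\big)$.*

Algorithm 3 does not use $\mathbf a$. It is therefore Pareto optimal, up to logarithms, on all these classes at once. The next statement translates the result to the source paper's loss.

**Corollary 4.2.** *Let $A\ge4$ and $B=5A$. Consider the box $\alpha_i\in[A,3A]$, $\beta_i\in[3A,5A]$, with loss $\mathbb E[\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty]$. For $CL^5\sqrt{NT}\le\rho\le T$, the smallest worst-case loss under worst-case regret $\rho$ is*

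$$
\widetilde\Theta\big(A\sqrt N/\sqrt\rho\big)\ \text{ if }K=1,\qquad\widetilde\Theta\big((A+\sqrt N)/\sqrt\rho\big)\ \text{ if }K\ge2.
$$

For constant $A$, both expressions agree with the source paper's rate. For $A\ge\sqrt N$, the second slot divides the error by $\sqrt N$. The proofs are in Appendix B.

## 5 EXTENSION: THE EXACT ORDER FOR WIDE RANGES

When the qualities are large, the common scale accounts for almost all of the error. In this regime Theorem 3.1 is tight up to constants.

**Theorem 5.1.** *Let $K\ge2$ and $\mathbf a=(a,\dots,a)$, where $L\sqrt T\le a\le B/32$. For $C(\sqrt T+L^4N)\le\rho\le T$,*

$$
\frac c{\sqrt\rho\,\log(16KT/\rho)}\le F_{\mathbf a}(\rho)\le\frac C{\sqrt\rho\,\log(16KT/\rho)}.
$$

The policy displays a nearly optimal item for most of the horizon. It fills the other slots with items priced so that they sell only about $\rho$ times in total. These rare sales measure a utility gap of size $\Lambda_\rho$ to accuracy $1/\sqrt\rho$. Appendix C gives the details.

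**Remark 5.1.** An estimator that uses only the first $n\ge N$ rounds has error at least $c/(\sqrt n\log(8K))$. This is Theorem 3.1 with horizon $n$ and budget $2n$. Confining estimation to an initial phase of $O(\rho)$ rounds, as Algorithm 3 and the source paper do, therefore loses a factor of order $\log(KT/\rho)/\log K$ in this regime.

## 6 CONCLUSIONS

In MNL pricing with at least two slots, the cost of estimating demand is governed by $1+\sum_i\alpha_i^{-2}$. With one slot it is governed by $N$. The second slot gives the whole polynomial gain, and further slots give at most logarithmic gains. We have not determined the smallest feasible regret on each class $\Theta(\mathbf a)$, or the exact logarithms outside the regime of Theorem 5.1.

## REFERENCES

S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5), 2019.

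Anonymous. Optimal trade-offs between regret and estimation in capacitated multinomial logit bandits. Manuscript under double-blind review, n.d.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4), 2012.

X. Chen, Y. Wang, and Y. Zhou. Optimal policy for dynamic assortment planning under multinomial logit models. *Mathematics of Operations Research*, 46(4), 2021.

L. A. Correa, M. Mehboudi, G. Adesso, and A. Sanpera. Individual quantum probes for optimal thermometry. *Physical Review Letters*, 114, 2015.

Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

K. Dong, Y. Li, Q. Zhang, and Y. Zhou. Multinomial logit bandit with low switching cost. *ICML*, 2020.

Y. E. Erginbas, T. A. Courtade, and K. Ramchandran. Online assortment and price optimization under contextual choice models. arXiv:2503.11819, 2025.

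B. J. Kanninen. Optimal design for multinomial choice experiments. *Journal of Marketing Research*, 39(2), 2002.

R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

F. Kuchelmeister and S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. *Sankhya A*, 2024.

W. Ma, T. T. Cai, and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

S. Miao and X. Chao. Dynamic joint assortment and pricing optimization with demand learning. *Manufacturing & Service Operations Management*, 23(2), 2021.

D. Simchi-Levi and C. Wang. Pricing experimental design: Causal effect, expected revenue and tail risk. *ICML*, 2023.

D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Science*, 71(6), 2025.

Y. Zhang, Y. Han, H. Shan, J. Blanchet, and Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

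J. Zuo and H. Qin. The revenue cost of inference in online assortment optimization. arXiv:2501.19277, first posted 2025.

## A PROOFS FOR SECTION 3: FUNDAMENTAL LIMITS

### A.1 Two Standard Tools

Let $q$ be a distribution, and let $q'_j\propto q_je^{x_j}$ with all $x_j\le1$. The inequalities $\log z\le z-1$ and $e^x\le1+x+x^2$ for $x\le1$ give

$$
\mathrm{KL}(q\|q')=\log\sum_jq_je^{x_j}-\sum_jq_jx_j\le\sum_jq_jx_j^2.\tag{2}
$$

By the chain rule, the divergence between two laws of the whole history is the expected sum of the one-round divergences.

Next, suppose $\theta'$ has $\beta_i'=(1+\xi)\beta_i^0$ for some $i$, with $0<\xi\le1/4$. Suppose also that $\mathrm{KL}(\mathbb P_{\theta^0}\|\mathbb P_{\theta'})\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two expected absolute errors in $\beta_i$ then sum to at least $\xi\beta_i^0/2$, so

$$
\max_{\theta\in\{\theta^0,\theta'\}}\mathbb E_\theta\big|\widehat\beta_i/\beta_i-1\big|\ge\xi/5.\tag{3}
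$$

### A.2 Regret at the Hard Instance

All quantities in this subsection refer to $\theta^0$. Item 1 alone at price $1/4$ has utility at least 4, so $R^\star\ge6/5$. Every other item earns at most 1 per sale.

By (1) with $y=R^\star$, the optimal assortment is $\{1\}$. Its price $p^\star$ maximizes $v_1(p)(1+p-R^\star)$, and the maximum equals $R^\star$. Prices 0 and 1 both give revenue at most 1, so $p^\star$ is interior. With $u^\star=u_1(p^\star)$, the first-order condition gives

$$
1+p^\star-R^\star=1/\beta_1,\qquad e^{u^\star}=\beta_1R^\star\ge19.
$$

Fix an action, and abbreviate $u_i=u_i(p_i)$. Define

$$
g=R^\star-R(S,\mathbf p),\qquad Q=\sum_{i\in S\setminus\{1\}}q_i,\qquad d=u_1-u^\star,\qquad\psi(d)=1-(1-d)e^d.
$$

If item 1 is absent, set $q_1=0$, $u_1=d=-\infty$ and $\psi=1$. Since $v_1(p_1)(1+p_1-R^\star)=R^\star(1-d)e^d$, identity (1) gives

$$
g\ge q_0\psi(d)+Q/5.\tag{4}
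$$

From $\psi(d)=\int_0^dse^s\,ds$ we obtain

$$
\psi(d)\ge d^2/6\quad(d\ge-1),\qquad\psi(d)\ge1/6\quad(d\le-1).\tag{5}
$$

Let $\bar u=\max\{0,\max_{i\in S}u_i\}$, and say that item 1 *leads* if $u_1=\bar u$. If it does not lead, then $q_1\le1/2$, so $Q\ge1/4$ or $q_0\ge1/4$. In the latter case $e^{u_1}=q_1/q_0\le2$, which implies $d\le-1$. In either case (4) and (5) show that

$$
g\ge1/24\quad\text{whenever item 1 does not lead.}\tag{6}
$$

### A.3 Proof of Theorem 3.1

**Perturbing one sensitivity.** Put $H=\sum_{i\ge2}a_i^{-2}$, and let $s_i$ be the expected number of sales of item $i$ under $\theta^0$. By (4), $\sum_{i\ge2}s_i\le5\rho$. Hence some $i\ge2$ has $a_i^2s_i\le5\rho/H$.

Multiply $\beta_i$ by $1+\xi$, where $\xi=\sqrt{H/(40\rho)}\le1/4$. This lowers $u_i$ by at most $2\xi a_i$ at every price. By (2), the total divergence is at most $4\xi^2a_i^2s_i\le1/2$. Thus (3) gives error at least $c\sqrt{H/\rho}$.

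**Perturbing the common scale.** Write $\Lambda=\Lambda_\rho\ge2$ and $\gamma=\rho/T$, so that $Ke^{-\Lambda}=\gamma/16$. Set

$$
w=\begin{cases}u^\star,&u^\star\le\Lambda,\\0,&u^\star>\Lambda,\end{cases}\qquad\xi=\frac1{10\Lambda\sqrt\rho}.
$$

Define $\theta'$ by $u_i'(p)=u_i(p)+\xi(u_i(p)-w)$ for all $i$. Every $\beta_i$ is multiplied by $1+\xi$. Every coordinate changes by a relative amount of at most $\xi\Lambda\le1/10$, so $\theta'\in\mathcal U$.

Subtract the constant $\xi(\bar u-w)$ from all utility changes, including that of the no-purchase option. Then (2) applies with $x_i=-\xi(\bar u-u_i)\le0$ and $x_0=-\xi(\bar u-w)\le\xi w\le1$. The one-round divergence is therefore at most

$$
\xi^2\Big(\sum_{i\in S}q_i(\bar u-u_i)^2+q_0(\bar u-w)^2\Big).\tag{7}
$$

Since $z^2e^{-z}$ decreases on $[2,\infty)$, we have

$$
qz^2\le\Lambda^2(q+e^{-\Lambda})\qquad\text{whenever }z\ge0\text{ and }0\le q\le e^{-z}.\tag{8}
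$$

Consider the sum in (7). We have $q_i\le e^{-(\bar u-u_i)}$. The items with $u_i<\bar u$ have total probability at most $24g$: use (4) if item 1 leads, and (6) otherwise. By (8), the sum is at most $\Lambda^2(24g+\gamma)$.

For the remaining term, note that $q_0\le e^{-\bar u}$. There are three cases.

*Case 1: $u^\star>\Lambda$.* If $d\le-1$, then $q_0\le6g$ by (4) and (5). Otherwise $q_0\le e^{-u_1}\le e^{1-\Lambda}$. Since $w=0$, (8) bounds the term by $\Lambda^2(6g+\gamma)$.

*Case 2: $u^\star\le\Lambda$ and item 1 leads.* Here $\bar u-w=d\ge-\Lambda$. By (4) and (5), $q_0d^2\le6\Lambda^2q_0\psi(d)\le6\Lambda^2g$.

*Case 3: $u^\star\le\Lambda$ and item 1 does not lead.* The term is at most $\max\{\bar u^2e^{-\bar u},w^2\}\le\Lambda^2$. By (6), this is at most $24\Lambda^2g$.

Hence (7) is at most $\xi^2\Lambda^2(48g+2\gamma)$. Summing over rounds gives total divergence at most $50\xi^2\Lambda^2\rho=1/2$. By (3), the error is at least $c/(\Lambda\sqrt\rho)$. Together with the first perturbation, this proves (i).

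**One slot.** If $K=1$, every round that offers an item $i\ge2$ has regret at least $1/5$. Some such item is therefore offered at most $5\rho/(N-1)$ times in expectation. Multiply both its parameters by $1+\xi$, where $\xi=\sqrt{(N-1)/(20\rho)}\le1/4$.

When this item is offered at utility $u$, apply (2) with $x=0$ for the likelier outcome and $x=-\xi|u|$ for the other. The divergence is at most $\xi^2u^2e^{-|u|}\le\xi^2$. The total is at most $1/4$, and (3) proves (ii). ∎

## B PROOFS FOR SECTION 4: THE ALGORITHM

### B.1 The Matching Routine

**Lemma B.1.** *Let $1/(32T)\le\delta\le1$. The routine $\texttt{match}(i,\cdot,\delta)$ uses at most $CL^2/\delta^2$ rounds. If $0\le w\le\alpha_i$, its output $x$ satisfies $u_i(x)=w\pm\delta$, except with probability at most $e^{-2L}$ per bisection step.*

*Proof.* The time bound follows from the definition. Let $z$ be the utility of $i$ at the midpoint, minus $w$. For the two kinds of reference, $\mathbb EZ$ equals

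$$
\frac{e^z-1}{1+e^{z+w}}\qquad\text{and}\qquad\frac{e^z-1}{e^{-w}+1+e^z},
$$

respectively. Both denominators are at most $e(1+e^z)$. Thus $\mathbb EZ$ has the sign of $z$, and

$$
|\mathbb EZ|\ge\tanh(|z|/2)/e\ge\min\{|z|,1\}/6.
$$

If $|z|\ge\delta/2$, Hoeffding's inequality bounds the probability of a wrong decision by $e^{-600L/288}\le e^{-2L}$.

Without such errors, the left endpoint always has utility at least $w-\delta/2$, and the right endpoint has utility at most $w+\delta/2$. This holds initially because $u_i(1)\le0\le w\le u_i(0)$. At the end, the two utilities differ by at most $\delta/2$. ∎

### B.2 Proof of Theorem 4.1

Since $1\le N_\star(\widetilde{\boldsymbol\alpha})\le2N$, we have $\varepsilon\le1/32$. For large $C_1$, every requested accuracy is at least $1/(32T)$. Also, $\delta_i^{-2}\le1+4/(\varepsilon\widetilde\alpha_i)^2$. By Lemma B.1, the total number of rounds is at most

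$$
CL^2\big(N+N_\star(\widetilde{\boldsymbol\alpha})/\varepsilon^2\big)\le Cn/C_1.
$$

This is at most $n$ for large $C_1$.

Let $\mathcal G$ be the event that every call meets its requested accuracy. We check below that the condition $0\le w\le\alpha_i$ holds for each call as long as the earlier calls succeeded. A union bound over at most $T$ steps then gives $\mathbb P(\mathcal G^c)\le e^{-L}$.

**Calibration.** The condition holds for levels 0 and 1 by Assumption 2.1. A successful $\texttt{calibrate}(i,\delta)$ has

$$
\beta_i(z_i-\zeta_i)=1\pm2\delta,\qquad\beta_iz_i=\alpha_i\pm\delta.
$$

For $\delta\le1/32$, both relative errors are at most $3\delta/(1-2\delta)\le4\delta$. This handles the pivot and the case $K=1$. It also gives $\widetilde\alpha_i/\alpha_i\in[7/8,9/8]$, whence

$$
\alpha_k\ge\tfrac79\alpha_i\ \text{ for all }i,\qquad\varepsilon\le CL\sqrt{N_\star(\boldsymbol\alpha)/n}.
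$$

**The other items.** For $i\ne k$ we have $\delta_i\le\varepsilon\alpha_i$. The reference utility in step 5 is

$$
w=u_i(z_i/2)=\tfrac12\big(\alpha_i+u_i(z_i)\big)=\tfrac12(\alpha_i\pm\delta_i).
$$

It lies in $[0,\alpha_k]$, as required. Put $\kappa=\beta_k(z_k-\zeta_k)=1\pm2\varepsilon$. Before projection,

$$
\kappa\widehat\alpha_i=2\big(u_k(x_i)-u_k(z_k)\big)=\alpha_i\pm(3\delta_i+2\varepsilon),\qquad
\frac{\kappa\widehat\beta_i}{\beta_i}=\frac{\alpha_i\pm(3\delta_i+2\varepsilon)}{\alpha_i\pm\delta_i}.\tag{9}
$$

Since $3\delta_i+2\varepsilon\le5\varepsilon\alpha_i$, both relative errors are at most $8\varepsilon/(1-3\varepsilon)\le9\varepsilon$.

Projection onto $[1,B]$ cannot increase these errors. Outside $\mathcal G$ the loss is at most $B$, which contributes at most $Be^{-L}\le1/T$ to the expectation. ∎

### B.3 Feasible Targets Are Met

Condition on the output of Algorithm 1, and assume that $\mathcal G$ holds. All relative errors are then at most $\eta=9\varepsilon\le1/3$. Put $R^\circ=(1-3\eta^2)R^\star$, so that $R^\star-R^\circ\le6\eta^2$.

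**Lemma B.2.** *If $y\le R^\circ$, then with probability at least $1-e^{-2L}$, the shortfall of $\texttt{target}(y)$ stays at most $\Gamma$ during its first $T$ rounds.*

*Proof.* The claim is immediate for $y\le0$, so let $y>0$. For each retained item, put $\sigma_i=\min\{2,m_iv_i(p_i)\}$.

**Step 1: some feasible set of retained items has $\sum\sigma_i\ge y$.** First suppose that some item has $m_i<r_i+p_i-y$. Since $\widehat\alpha_i\le\frac43\beta_i\le2\widehat\beta_i$, we get $r_i+p_i-y>1/\widehat\beta_i$. This forces $p_i=0$. Then $m_iv_i(0)\ge\frac32e^{\alpha_i}/\alpha_i>2\ge y$, so this item alone suffices.

Otherwise $m_iv_i(p_i)=f_i(p_i)$ for all $i$, where $f_i(p)=v_i(p)(r_i+p-y)$. The function $f_i$ is unimodal on $\mathbb R$, with maximizer $x=y-r_i+1/\beta_i$. For $z\ge-1$,

$$
f_i(x+z/\beta_i)=f_i(x)(1+z)e^{-z}\ge(1-z^2)f_i(x).
$$

The unprojected price $\widehat x=y-r_i+1/\widehat\beta_i$ corresponds to $|z|\le3\eta/2$. If $\widehat x$ and $x$ have the same projection, then $p_i$ maximizes $f_i$ on $[0,1]$. If not, then $p_i$ lies between $x$ and $\widehat x$. In both cases,

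$$
f_i(p_i)\ge(1-3\eta^2)\max_{[0,1]}f_i
$$

whenever this maximum is positive. By (1) and $y\le R^\star$, the values of $f_i$ at an optimal action sum to at least $R^\star$. The items with positive values therefore have $\sum f_i(p_i)\ge R^\circ\ge y$. Capping each term at 2 preserves this inequality.

**Step 2: concentration.** The sales of item $i$ in successive epochs containing it are independent geometric variables with mean $v_i(p_i)$, whichever other items are offered (Agrawal et al., 2019). We extend each such sequence indefinitely.

A geometric variable with mean $v$ has cumulant function $\phi(t)=-\log(1-v(e^t-1))$. For $|t|\le1/(4(1+v))$, we have $\phi'\le2v$, and so $\phi''=\phi'(1+\phi')\le4v(1+v)$. Chernoff's bound shows that, with probability at least $1-2e^{-4L}$,

$$
|\bar X_h-v|\le\max\Big\{\sqrt{32v(1+v)L/h},\ 32(1+v)L/h\Big\}.
$$

If $m\le2$ and $\sigma=mv\le2$, this gives $|m\bar X_h-\sigma|\le\max\{\sqrt{\sigma\lambda/h},\lambda/h\}$. It follows that $|\sqrt{m\bar X_h}-\sqrt\sigma|\le\sqrt{\lambda/h}$.

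Every $m_i$ is at most 2. If $m_iv_i(p_i)>2$, couple the counts to dominate geometric variables with mean $2/m_i$, and use the lower deviation bound. A union bound now shows that, with probability at least $1-2NTe^{-4L}\ge1-e^{-2L}$,

$$
\big|\sqrt{\widehat\sigma_{i,h}}-\sqrt{\sigma_i}\big|\le\sqrt{\lambda/h}\qquad\text{for all retained }i\text{ and }1\le h\le T.\tag{10}
$$

**Step 3: the shortfall.** Under (10), every index is at least $\sigma_i$, and $U_{i,h}\le(\sqrt{\sigma_i}+2\sqrt{\lambda/h})^2$ for $h\ge1$. By Step 1, the indices of every offered set sum to at least $y$.

A no-purchase adds $y$ to the shortfall, and a sale of $i$ subtracts at least $m_i$. An unfinished epoch therefore adds nothing. At any time, let $h_i$ be the number of completed epochs containing $i$, and let $Y_i$ be $m_i$ times its sales in those epochs. The shortfall is at most

$$
\sum_i\Big(\sum_{h=0}^{h_i-1}U_{i,h}-Y_i\Big).
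$$

By (10), $\sqrt{h_i\sigma_i}\le\sqrt{Y_i}+\sqrt\lambda$. Using $L\ge3$, we obtain

$$
\sum_{h=0}^{h_i-1}U_{i,h}\le2+h_i\sigma_i+8\sqrt{\lambda h_i\sigma_i}+4\lambda L\le Y_i+10\sqrt{\lambda Y_i}+8\lambda L.
$$

There are at most $T$ sales, so Cauchy–Schwarz gives $\sum_i\sqrt{Y_i}\le\sqrt{T\sum_im_i}\le\sqrt{2M(\widehat{\boldsymbol\alpha})T}$, with sums over retained items. The shortfall is thus at most $\Gamma$. ∎

### B.4 Proof of Theorem 4.2

Part (i) is Theorem 4.1. For (ii), Algorithm 1 costs at most $2n$. Revenues lie in $[0,2]$ and have conditional mean at most $R^\star$. Apply Lemma B.2 and Azuma's inequality to each of the at most $T$ runs. With probability at least $1-Ce^{-L}$, the event $\mathcal G$ holds and:

- (a) every aborted run has target $y>R^\circ$;
- (b) every completed run of length $\tau$ earns at most $\tau R^\star+\Gamma$.

Work on this event. By (a), we always have $b\ge R^\circ$.

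**Number of runs.** The first target is negative, so the first run completes. A completed run of length $\tau$ earns at least $\tau(b-\Gamma/\tau)-\Gamma$. By (b), this implies $b-R^\star\le3\Gamma/\tau$. Hence, when a new length $\tau\ge2$ is first used,

$$
b-R^\circ\le6\Gamma/\tau+6\eta^2\le8\Gamma/\tau.
$$

Here we used $\tau\le2T$ and $6\eta^2T\le\Gamma$. Each abort lowers $b$ by $\Gamma/\tau$, so there are at most eight aborts per length. The total number of runs is at most $CL$.

**Cost of a run.** A run has shortfall at most $\Gamma+2$ and lasts at most $\tau$ rounds. Its target is at least $R^\circ-\Gamma/\tau$. It therefore loses at most $2\Gamma+2$ against the benchmark $R^\circ$.

The realized loss against $R^\star$ after Algorithm 1 is thus at most $6\eta^2T+CL\Gamma$. On $\mathcal G$, we have $M(\widehat{\boldsymbol\alpha})\le2M$ and $\eta^2\le CL^2N_\star/n$. The exceptional event adds at most $CTe^{-L}\le C$ in expectation. Since regret equals expected realized loss, (ii) follows.

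Part (iii) follows from $M,N_\star\le2N$, and from $N_\star\le M$ when $K\ge2$. ∎

### B.5 Proofs of Corollaries 4.1 and 4.2

For the upper bound in Corollary 4.1, apply Theorem 4.2 with $n=\lfloor\rho/(CL^3)\rfloor$. Both $N_\star$ and $M$ are nonincreasing in each $\alpha_i$.

For the lower bound, apply Theorem 3.1 to $8\mathbf a$. Its neighborhood $\mathcal U$ lies in $\Theta(\mathbf a)$. Since $\rho\ge K$, we have $\Lambda_\rho\le L$. The omitted term $a_1^{-2}\le1$ changes $N_\star$ by at most a factor of 2.

For Corollary 4.2, the absolute loss on the box lies between $Ae_T$ and $8Ae_T$. When $K\ge2$, we have $N_\star\le1+N/A^2$ on the box, so Theorem 4.2 gives the upper bounds. The box contains the set $\mathcal U$ for $\mathbf a=(2A,\dots,2A)$, so Theorem 3.1 gives the lower bounds. ∎

## C DETAILS OF SECTION 5: WIDE RANGES

The lower bound in Theorem 5.1 is Theorem 3.1 applied to $8\mathbf a$. For the upper bound, fix an integer $n$ with

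$$
\max\{\sqrt T,\ C_2L^4N\}\le n\le T/4,
$$

where $C_2$ is large. Put $\Lambda=\Lambda_n\le L$. We construct a policy with regret at most $Cn$ and error at most $C/(\Lambda\sqrt n)$. Taking $n$ to be a small constant multiple of $\rho$ then proves the theorem.

**Step 1: reduction to one scalar.** Run Algorithm 1 with budget $n$, omitting the final projection. The event $\mathcal G^c$ will contribute $O(1)$ to regret and at most $1/T$ to error, so we work on $\mathcal G$. Outside $\mathcal G$, prices are projected onto $[0,1]$ if needed.

By (9) and the calibration bounds for the pivot, every $i$ satisfies

$$
\frac{\kappa\widehat\alpha_i}{\alpha_i}=1\pm\frac Ca,\qquad\frac{\kappa\widehat\beta_i}{\beta_i}=1\pm\frac Ca,\qquad o_i:=u_i(z_i)\in[-1,1].\tag{11}
$$

It remains to estimate $\kappa$. Put $\kappa_i=\beta_i/\widehat\beta_i=\kappa\pm C/a$. For large $C_2$ we have $9\varepsilon\le1/(2L)$, so also $|\kappa_i-1|\le1/L$. The discounted price $z_i'=z_i-\Lambda/\widehat\beta_i$ therefore has utility

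$$
u_i(z_i')=o_i+\kappa_i\Lambda=\Lambda\pm2.
$$

This price is feasible because $\Lambda+2\le a$.

**Step 2: two experiments.** Choose $j\in\arg\max_i(r_i+z_i)$ and a set $P$ of $K-1$ other items. Item $j$ is always offered at price $z_j'$. Write $V=v_j(z_j')$. An epoch now ends when $j$ is purchased.

- *Type I.* Draw $i$ uniformly from $P$ and offer it with $j$, at price $z_i'$. Record $K-1$ times its sales.
- *Type II.* Offer every $i\in P$ with $j$, at price $z_i$. Record the total sales of $P$.

Use Type I epochs for $n$ rounds. Use Type II epochs for all remaining rounds, of which there are at least $T/2$.

Given the offer, the number of sales of other items before a sale of $j$ is geometric. Its mean is their total attraction divided by $V$. The two kinds of record therefore have means

$$
O_1=\frac1V\sum_{i\in P}e^{o_i+\kappa_i\Lambda},\qquad O_2=\frac1V\sum_{i\in P}e^{o_i}.
$$

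The ratio $O_1/O_2$ is a weighted average of the numbers $e^{\kappa_i\Lambda}$. Hence

$$
\Lambda^{-1}\log(O_1/O_2)=\kappa\pm C/a.\tag{12}
$$

**Step 3: estimation error.** The geometric means in Type I lie in $[e^{-4},e^4]$, so a Type I record has variance at most $CO_1^2$. Next, $O_2$ is within a factor $e^3$ of $(K-1)e^{-\Lambda}$, so $cn/T\le O_2\le Cn/T$. A Type II record thus has variance $O_2(1+O_2)\le C(T/n)O_2^2$.

Imagine each experiment continued indefinitely. Let $\widehat O_1$ average the first $\lfloor n/120\rfloor$ Type I records, and let $\widehat O_2$ average the first $\lfloor T/240\rfloor$ Type II records. The records of each type are independent, so

$$
\mathbb E\big(\widehat O_l/O_l-1\big)^2\le C/n,\qquad l=1,2.
$$

Every round ends its epoch with probability at least $1/60$. By Chebyshev's inequality, with probability at least $1-C/n$, both batches finish in their allotted time and both ratios $\widehat O_l/O_l$ lie in $[1/2,3/2]$. Define

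$$
\widehat\kappa=\Pi_{[1/2,2]}\big(\Lambda^{-1}\log(\widehat O_1/\widehat O_2)\big),
$$

with $\widehat\kappa=1$ if a batch is unfinished or the logarithm is undefined. Using (12) and $|\log x|\le2|x-1|$ for $x\ge1/2$, we get

$$
\mathbb E|\widehat\kappa-\kappa|\le\frac C{\Lambda\sqrt n}+\frac Cn+\frac Ca\le\frac C{\Lambda\sqrt n}.
$$

The last step uses $\Lambda\le L\le\sqrt n$ and $a\ge L\sqrt T$. Output $\widehat\kappa\,\widehat\theta$, projected coordinatewise onto $[1,B]$. By (11), its error is at most $C/(\Lambda\sqrt n)$.

**Step 4: regret.** Algorithm 1 and the Type I rounds cost at most $4n$. Put $\mu=\max_i(r_i+\alpha_i/\beta_i)$ and $y=\mu+L/a$. For every item and price,

$$
v_i(p)(r_i+p-y)\le\beta_i^{-1}e^{\alpha_i-\beta_i(y-r_i)}\le e^{-L}/a.
$$

Any $K$ such terms sum to at most $1/a\le y$. By (1), $R^\star\le\mu+L/a$.

By (11), $|z_i-\alpha_i/\beta_i|\le1/a$ for all $i$. The choice of $j$ then shows that a sale of $j$ earns at least $\mu-1/a-2L/a$. In a Type II round, the customer fails to buy $j$ with probability at most $O_2+1/V\le Cn/T$. Such a round therefore has regret at most

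$$
4L/a+Cn/T\le Cn/T,
$$

because $L/a\le1/\sqrt T\le n/T$. The total regret is at most $Cn$. ∎
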